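# High-Dimensional Autoregressive Forecasting with Common and Specific Factors: Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reduced-rank vector autoregression (VAR), sharing factors between responses and predictors saves at most about half of the parameters. This article shows that the effect on worst-case forecasting is much larger. On an arbitrary sequence of $T$ vectors in the unit ball of $\mathbb R^p$, we compare a sequential forecaster with the VAR($\ell$) forecast that has given $k$-dimensional factor dynamics and the best orthonormal loadings in hindsight. For every fixed stable dynamics and $p\ge T+k$, the minimax regret is $T^\gamma$, up to a factor $O(\log^4T)$ and an additive constant. The exponent comes from an explicit comparison of the coefficients with the impulse responses, and its possible values are exactly the rationals in $[0,1/2]$. If any factor is response-specific or predictor-specific, then $\gamma=1/2$. If all factors are common and $\ell\ge2$, then for almost all coefficients the regret is $O(\log^4T)$ in every dimension. For $\ell=1$ we give an exact criterion. One deterministic forecaster has regret $O(T^\gamma\log^4T)$ for all dynamics simultaneously, without knowing the ranks or the lag order. Its cost is polynomial in exact real arithmetic, although of high degree.

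*Keywords*: Factor model, High-dimensional time series, Impulse response, Minimax regret, Reduced-rank autoregression

## 1 Introduction

Economic and financial panels often contain about as many series as time points, and the series tend to move together. The standard linear forecast for such a panel $y_t\in\mathbb R^p$ is the vector autoregression

$$f_t=A_1y_{t-1}+\cdots+A_\ell y_{t-\ell}.\tag{1.1}$$

Its $p^2\ell$ coefficients have to be restricted. Reduced-rank models confine the columns of the $A_j$ to a small response space and their rows to a small predictor space (Reinsel and Velu, 1998; Negahban and Wainwright, 2011; Alquier et al., 2020). Factor forecasts project the data on a few directions, run a small VAR, and map the result back, so the two spaces coincide (Lam and Yao, 2012; Cubadda and Hecq, 2022).

Wang, Zhang, Li and Tsay (2022) connected these approaches by letting the two spaces overlap. They distinguish common, response-specific and predictor-specific factors. With rank $r$ and $d$ common factors, the parameter count falls from about $2rp$ to about $(2r-d)p$. Their guarantees assume a correctly specified stationary model and, without sparsity, $T\gtrsim p$.

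Parameter counting suggests that common factors are worth at most a factor of two. We ask what they are worth to a forecaster when $p$ is unrestricted, the cross-sectional dependence is arbitrary, and the model may be wrong. The criterion is regret: the cumulative squared error in excess of that of the best forecast in a given class.

Two kinds of regret bounds are classical. Online linear regression gives bounds that are logarithmic in $T$ but grow with the number of regressors (Vovk, 2001; Azoury and Warmuth, 2001; Anava et al., 2013). Norm-based methods give dimension-free bounds of order $\sqrt T$. The closest result of the second kind is that of Raman, Subedi and Tewari (2024), who show that $\sqrt T$ is the optimal order for online regression over a Hilbert–Schmidt ball of operators. Guarantees for principal component forecasts are available under stochastic assumptions that include diverging leading eigenvalues (Stock and Watson, 2002; Brownlees, Guðmundsson and Wang, 2024).

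The first contribution of this article is to identify the quantity that governs the regret of a reduced-rank VAR. We call it the *feedback modulus* and define it in Section 2. It is large when one direction helps to predict another but does not respond to shocks in that other direction. For bounded data, stable factor dynamics and large $p$, it determines the minimax regret up to a factor $O(\log^4T)$ and an additive constant.

The second contribution is the forecaster of Section 3. It attains the upper bound for all factor dynamics at once, on every time window, and with no assumption on how the data are generated.

The third contribution is a classification of the rates in Section 4. For fixed stable dynamics, one specific factor forces regret of order $\min(p,\sqrt T)$, up to logarithmic factors. With only common factors and at least two lags, almost all dynamics have regret $O(\log^4T)$, whatever the dimension. Exceptional dynamics realize every rational exponent between these extremes. Section 5 discusses limitations, and all proofs are in the appendices.

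The construction borrows several ideas. Choosing a forecast so that a potential cannot increase is the defensive forecasting principle of Vovk, Takemura and Shafer (2005). Our potential comes from matrix martingale inequalities (Tropp, 2011), and Foster, Rakhlin and Sridharan (2018) used such potentials for online matrix prediction. Updating when a determinant doubles is a device of Abbasi-Yadkori, Pál and Szepesvári (2011). Starting a copy at every date follows Hazan and Seshadhri (2009). The step particular to our problem is to learn the predictor loadings from the principal components of the forecaster's own past output.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. The set of $p\times k$ matrices with orthonormal columns is $\mathbb O^{p\times k}$. Semicolons denote vertical stacking. For a sequence $g_t$ and a set of dates $\mathcal I$, let $\|g\|_{\mathcal I}=(\sum_{t\in\mathcal I}\|g_t\|^2)^{1/2}$. Throughout, $T\ge2$ and $y_t=0$ for $t\le0$.

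## 2 Forecasting with Common and Specific Factors

### 2.1 Reduced-rank VAR forecasts and regret

Let the columns of $W\in\mathbb O^{p\times k}$ span the sum of the response and predictor spaces of (1.1). Then $A_j=WD_jW^\top$ for some $k\times k$ matrices $D_j$, and

$$f_t=\sum_{j=1}^\ell WD_jW^\top y_{t-j}.\tag{2.1}$$

We call $\mathcal D=(D_1,\dots,D_\ell)$ the *core*. Every model of Wang et al. (2022) has this form, with $k=r_1+r_2-d$ when the two spaces have dimensions $r_1,r_2$ and their intersection has dimension $d$.

Let $\mathcal U$ and $\mathcal V$ be the subspaces of $\mathbb R^k$ spanned by the columns and by the rows of all the $D_j$. The core *has a specific factor* if $\mathcal U\ne\mathcal V$. Otherwise all its factors are common.

A forecaster chooses $\hat y_t$ from $y_1,\dots,y_{t-1}$, and $\hat y_t$ need not have the form (2.1). Its regret on an interval of dates $\mathcal J\subset[1,T]$ is

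$$\mathrm{Reg}_{\mathcal J}(W,\mathcal D)=\sum_{t\in\mathcal J}\big(\|y_t-\hat y_t\|^2-\|y_t-f_t\|^2\big).$$

The minimax regret of a core is

$$\mathcal R_{T,p}(\mathcal D)=\inf_{\hat y}\ \sup_{\|y_1\|,\dots,\|y_T\|\le1}\ \mathbb E\sup_{W\in\mathbb O^{p\times k}}\mathrm{Reg}_{[1,T]}(W,\mathcal D).$$

Here the forecaster may know $\mathcal D$, and the expectation is over its internal randomization. The unit ball is the natural scale for a panel: if series bounded by one are divided by $\sqrt p$, the loss becomes the average squared error per series.

### 2.2 The feedback modulus

Let $F$ be the $k\ell\times k\ell$ companion matrix of $\mathcal D$, and let $E=(I_k;0;\dots;0)$. The impulse responses are $\Psi_j=E^\top F^jE$. The core is *stable* if the spectral radius of $F$ is less than one. Put $K=\max_{0\le j\le k\ell+1}\|F^j\|$. For $e,w\in\mathbb R^k$, define

$$b(e,w)=\Big\{\sum_{j=1}^{\ell}(e^\top D_jw)^2\Big\}^{1/2},\qquad h(e,w)=\Big\{\sum_{j=1}^{k\ell}(w^\top\Psi_je)^2\Big\}^{1/2}.$$

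Thus $b$ measures how strongly direction $w$ enters the forecast of direction $e$. The quantity $h$ measures how strongly a shock in direction $e$ later appears in direction $w$. By the Cayley–Hamilton theorem, $h(e,w)=0$ implies $w^\top\Psi_je=0$ for all $j\ge1$.

**Definition 1.** The feedback modulus of $\mathcal D$ is

$$\omega_T(\mathcal D)=\max_{\|e\|\le1,\ \|w\|\le1}\big\{\sqrt T\,b(e,w)-T\,h(e,w)^2\big\}.$$

The core is *one-way* if $h(e,w)=0<b(e,w)$ for some $e,w$.

The modulus is nonnegative, nondecreasing in $T$, and free of $p$. If $b\le\kappa h$ everywhere, then $\omega_T\le\kappa^2/4$.

The definition reflects an asymmetry between the two kinds of loadings. Learning a response loading resembles estimating the mean of a bounded vector, which has a dimension-free cost. Learning a predictor loading is a regression on $p$ variables. Feedback makes the predictor loading visible on the response side, where it is cheap to learn.

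## 3 High-Dimensional Forecasting Method

We first describe one run of the method. It starts at a date $t_0$, receives data with $\|y_t\|\le1$, and issues forecasts $\mu_t$ with $\|\mu_t\|\le1$. Write $\varepsilon_t=(y_t-\mu_t)/2$, so that $\|\varepsilon_t\|\le1$.

### 3.1 Residual statistics

Consider a sequence $\xi_\tau,\xi_{\tau+1},\dots$ in $\mathbb R^n$ and a number $\lambda\ge1$. Put $g_t=(\lambda I+\sum_{s=\tau}^{t-1}\xi_s\xi_s^\top)^{-1}\xi_t$, and define the *lift*

$$\xi_t^{[\lambda]}=\Big(\lambda g_t;\ \sqrt\lambda\,\big(\xi_s^\top g_t\,1\{\tau\le s<t\}\big)_{s=1}^T\Big)\in\mathbb R^{n+T}.\tag{3.1}$$

Given the earlier terms, the lift is linear in $\xi_t$.

Let $\Lambda=\{1,2,4,\dots\}\cap[1,2T]$. Take any integers $t_0\le\sigma\le\tau\le T$, $1\le\ell\le T$ and $0\le m\le\min(p,T)$, and any $\lambda\in\Lambda$. Let $P\in\mathbb O^{p\times m}$ contain $m$ leading eigenvectors of $\sum_{s=\sigma}^{\tau-1}\mu_s\mu_s^\top$, with ties broken by a fixed rule. Set $N=I_p-PP^\top$ and $Q=I_{\ell+1}\otimes P$. For $t\ge\tau$, put

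$$x_t=(y_{t-1};\dots;y_{t-\ell}),\qquad z_t=\frac{(x_t;\mu_t)}{\sqrt{\ell+1}},\qquad a_t=[\,Q^\top\ \ 0\,]\,z_t^{[\lambda]}.$$

All lifts start at $\tau$. We monitor three statistics,

$$G_t^{(1)}=\varepsilon_t^{[\lambda]}\big(z_t^{[\lambda]}\big)^\top,\qquad G_t^{(2)}=\varepsilon_t\big(a_t^{[1]}\big)^\top,\qquad G_t^{(3)}=\varepsilon_t^\top N\mu_t,\tag{3.2}$$

each set to zero for $t<\tau$. When $m=0$, we have $N=I_p$ and $G_t^{(2)}=0$.

### 3.2 Forecasting algorithm

An index $\alpha$ consists of a tuple $(\sigma,\tau,\ell,m,\lambda)$, one of the three statistics, and a step size $\eta_\alpha\in\{1/(2\lambda'):\lambda'\in\Lambda\}$. Let $\mathcal A$ be the set of all indices. Define

$$X_{\alpha,t}=\eta_\alpha\begin{pmatrix}0&G_{\alpha,t}\\G_{\alpha,t}^\top&0\end{pmatrix},\qquad M_{\alpha,t}=\sum_{s=t_0}^{t}\big(X_{\alpha,s}-X_{\alpha,s}^2\big).$$

Regard $\varepsilon_t$ and $\mu_t$ as separate variables. Each statistic in (3.2) is then linear in $\varepsilon_t$ and affine in $\mu_t$. Hence the past determines a vector $v_t$ and a matrix $H_t$ such that

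$$\sum_{\alpha\in\mathcal A}\operatorname{tr}\{\exp(M_{\alpha,t-1})X_{\alpha,t}\}=\varepsilon_t^\top(v_t+H_t\mu_t).\tag{3.3}$$

Consider the rational function $\mu(s)=(sI-H_t)^{-1}v_t$, with removable singularities filled in and with infinite norm at poles. It tends to zero as $s\to\infty$. Let $s_*$ be the least $s\ge0$ such that $\|\mu(s')\|<1$ for all $s'>s$. The function is bounded to the right of $s_*$, so $s_*$ is not a pole. The forecast is $\mu_t=\mu(s_*)$. By continuity and the minimality of $s_*$,

$$v_t+H_t\mu_t=s_*\mu_t,\qquad\|\mu_t\|\le1,\qquad s_*(1-\|\mu_t\|)=0.\tag{3.4}$$

Restarts remove the need to know the scale of the data.

> **Algorithm 1.** Input: the horizon $T$. Set $\beta=0$. For $t=1,\dots,T$:
>
> 1. If $\beta=0$, output $\hat y_t=0$. Otherwise compute $\mu_t$ for the current run, applied to the data $y_s/\beta$, and output $\hat y_t=\beta\mu_t$.
> 2. Observe $y_t$. If $\|y_t\|>\beta$, set $\beta=2\|y_t\|$ and start a new run at $t_0=t+1$. Earlier observations remain available as lags.

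The set $\mathcal A$ has $O(T^4\log^2T)$ elements. The algorithm therefore uses a number of arithmetic operations, exponentials, symmetric eigendecompositions and univariate root computations that is polynomial in $p$ and $T$. We treat these operations as exact.

**Remark 1.** Recursive least squares cannot replace this procedure, by the usual argument against following the leader. Let $q_1,q_2$ be the coordinate vectors of $\mathbb R^2$. Concatenate triples of observations $v,v,0$, with $v=q_1/\sqrt2,\,q_2,\,q_1,\,q_2,\dots$ in turn. After the first triple, least squares with one common factor always selects the other axis when it forecasts the middle observation. Its regret against $A_1=q_2q_2^\top/2$ is at least $T/12-O(1)$.

## 4 Regret Analysis

### 4.1 Upper bound

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every $p$, every sequence $y_1,\dots,y_T\in\mathbb R^p$, every interval $\mathcal J\subset[1,T]$, every core $\mathcal D$ with $k\le p$, and every $W\in\mathbb O^{p\times k}$, Algorithm 1 satisfies*

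$$\mathrm{Reg}_{\mathcal J}(W,\mathcal D)\le C_0(k\ell K)^{C_0}\,\{1+\omega_{|\mathcal J|}(\mathcal D)\}\,(\log T)^4\,\max_{t\le T}\|y_t\|^2 .$$

The bound is deterministic, so both the core and the loadings may be chosen in hindsight. The core need not be stable. Since every interval is covered, a comparator with structural breaks costs one such bound per regime.

### 4.2 Lower bound

**Theorem 2.** *Let $\mathcal D$ be stable and $T\ge2\ell$. There are constants $c,C>0$, depending only on $\mathcal D$, such that:*

*(i) if $p\ge T+k$, then $\mathcal R_{T,p}(\mathcal D)\ge c\,\omega_T(\mathcal D)-C$;*

*(ii) if $\mathcal D$ is one-way and $p\ge k+\ell$, then $\mathcal R_{T,p}(\mathcal D)\ge c\min(p,\sqrt T)$.*

In the setting of part (i), a forecaster who is told the core cannot improve the power of $T$ attained by Algorithm 1.

### 4.3 The effect of common and specific factors

It remains to determine how the modulus grows.

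**Theorem 3.** *For every core there is a rational number $\gamma=\gamma(\mathcal D)\in[0,1/2]$ such that $1+\omega_T(\mathcal D)\asymp T^\gamma$, with constants depending on $\mathcal D$. Moreover:*

*(a) $\gamma=1/2$ if and only if $\mathcal D$ is one-way. Every core with a specific factor is one-way.*

*(b) If $\ell\ge2$, then $\gamma=0$ for Lebesgue-almost every $\mathcal D\in(\mathbb R^{k\times k})^\ell$.*

*(c) If $\ell=1$, then $\gamma=0$ when every $D_1$-invariant subspace of $\mathbb R^k$ is also $D_1^\top$-invariant, and $\gamma=1/2$ otherwise.*

*(d) Every rational number in $[0,1/2]$ equals $\gamma(\mathcal D)$ for some $k$, $\ell$ and stable core $\mathcal D$.*

The cores with $k$ common factors and no specific factor form a set of full measure. Parts (a) and (b) therefore say that, with two or more lags, the absence of specific factors is necessary for $\gamma=0$ and almost always sufficient. The proof shows that (b) also holds when the core is restricted to lag rank $r_3$, as in Wang et al. (2022), provided $r_3\ge2$.

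With one lag, the absence of specific factors is not sufficient. The invertible matrix $D_1=\frac12\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ has $\gamma=1/2$, because its second factor leads the first and receives no feedback.

**Corollary 1.** *Let $\mathcal D$ be stable and $T\ge2\ell$. With constants depending only on $\mathcal D$,*

$$cT^\gamma-C\le\mathcal R_{T,p}(\mathcal D)\le CT^\gamma\log^4T .$$

*The upper bound holds for all $p\ge k$, and the lower bound for $p\ge T+k$. If $\mathcal D$ has a specific factor and $p\ge k+\ell$, then*

$$c\min(p,\sqrt T)\le\mathcal R_{T,p}(\mathcal D)\le C\min(p\log T,\ \sqrt T\log^4T).$$

The term $p\log T$ is the standard bound for exponential weights. The other upper bounds are attained by Algorithm 1.

### 4.4 Stochastic data with pervasive dependence

**Corollary 2.** *Suppose that the data are random and that $\mathbb E\exp(y_{it}^2/\vartheta^2)\le2$ for every series $i$ and date $t$. For every fixed $(W,\mathcal D)$ with $\ell<T$, Algorithm 1 satisfies*

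$$\frac1{pT}\sum_{t=\ell+1}^T\mathbb E\big(\|y_t-\hat y_t\|^2-\|y_t-f_t\|^2\big)\le C\vartheta^2\,T^{\gamma-1}\log^5T,$$

*where $C$ depends only on $\mathcal D$. If $f_t=\mathbb E(y_t\mid y_1,\dots,y_{t-1})$ for $t>\ell$, the left side equals $(pT)^{-1}\sum_{t>\ell}\mathbb E\|\hat y_t-f_t\|^2$.*

When $\gamma=0$, the excess error per series is $O(T^{-1}\log^5T)$, however large $p$ is. Only marginal tails are restricted. No stationarity, mixing or sparsity is needed, and the covariance matrix may have any number of diverging eigenvalues, or none.

## 5 Conclusion and Discussion

In worst-case forecasting, common factors matter because they permit feedback. For stable dynamics in high dimension, the feedback modulus determines the minimax regret up to logarithmic factors, and one forecaster adapts to it.

The results have four limitations. They concern forecast error rather than recovery of the coefficient matrices. The lower bounds are worst-case over sequences, so particular correctly specified processes can be easier. The constants grow with $K$, so coefficient matrices whose singular values diverge with $p$ do not receive a dimension-free bound. Finally, the power of $\log T$ is unlikely to be optimal, and Algorithm 1 is too expensive for routine use. A practical method with the same adaptivity would be valuable.

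## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Alquier, P., Bertin, K., Doukhan, P. and Garnier, R. (2020). High-dimensional VAR with low-rank transition. *Statistics and Computing* 30.

Anava, O., Hazan, E., Mannor, S. and Shamir, O. (2013). Online learning for time series prediction. *COLT*.

Azoff, E. A. (1986). On finite rank operators and preannihilators. *Memoirs of the AMS* 357.

Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Brownlees, C., Guðmundsson, G. S. and Wang, Y. (2024). Performance of empirical risk minimization for principal component regression. arXiv:2409.03606.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

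Cubadda, G. and Hecq, A. (2022). Dimension reduction for high-dimensional vector autoregressive models. *Oxford Bulletin of Economics and Statistics* 84.

Foster, D. J., Rakhlin, A. and Sridharan, K. (2018). Online learning: sufficient statistics and the Burkholder method. *COLT*.

Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Annals of Statistics* 40.

Latała, R. and Oleszkiewicz, K. (1994). On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica* 109.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Annals of Statistics* 39.

Raman, V., Subedi, U. and Tewari, A. (2024). Online infinite-dimensional regression: learning linear operators. *ALT*. arXiv:2309.06548.

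Reinsel, G. C. and Velu, R. P. (1998). *Multivariate Reduced-Rank Regression*. Springer.

Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. *Journal of the American Statistical Association* 97.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability* 16.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review* 69.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Wang, D., Zhang, X., Li, G. and Tsay, R. S. (2022). High-dimensional vector autoregression with common response and predictor factors. arXiv:2203.15170.

## Appendix A: Analysis of the Forecasting Algorithm

### A.1 Proof of Theorem 1

The proof has five steps and uses the three lemmas of Section A.2. Put $L=\log(1+2T|\mathcal A|)$, so that $\log(1+2T)\le L\le C\log T$. In this proof, $x\lesssim x'$ means $x\le C(k\ell K)^Cx'$ for an absolute constant $C$.

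*Step 1. (Reduction to one run)*

Each restart at least doubles $\beta$, and the last value is at most $2\max_t\|y_t\|$. The squares of all values of $\beta$ therefore sum to at most $\frac{16}3\max_t\|y_t\|^2$.

At a date that triggers a restart, the loss is at most $4\|y_t\|^2$, which is the square of the new $\beta$. At other dates with $\beta=0$, the loss is zero. The remaining dates of $\mathcal J$ form at most one interval per run, and all data up to the end of that interval have norm at most $\beta$.

Since the modulus is nondecreasing, it suffices to treat an interval $\mathcal J=[\sigma,\sigma']$ within one run, with $\beta=1$ and $\|y_t\|\le1$ for $t\le\sigma'$. The regret is then at most $4T$, so we may assume $k,\ell\le T$. Write

$$\bar\omega=1+\omega_{|\mathcal J|}(\mathcal D),\qquad R=\|f-\mu\|_{\mathcal J}^2,\qquad\rho=R+1 .$$

Expanding the squares gives

$$\mathrm{Reg}_{\mathcal J}=4\sum_{t\in\mathcal J}\varepsilon_t^\top(f_t-\mu_t)-R.\tag{A.1}$$

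*Step 2. (Partition into blocks)*

For $\sigma\le t\le\sigma'+1$, let $\Gamma_t=\sum_{s=\sigma}^{t-1}\mu_s\mu_s^\top$. Each $f_s$ lies in the range of $W$, so $\operatorname{tr}\{(I-WW^\top)\Gamma_t\}\le R$. By Ky Fan's principle, the eigenvalues of $\Gamma_t$ after the $k$ largest sum to at most $R$. Hence

$$\log\det(I+\Gamma_t/\rho)\le k\log(1+T)+1.\tag{A.2}$$

Partition $\mathcal J$ into consecutive blocks. A block starting at $\tau$ ends at the first $t$ for which

$$\sum_{s=\tau}^t\mu_s^\top(\rho I+\Gamma_\tau)^{-1}\mu_s\ge1,$$

or at $\sigma'$ if there is no such $t$. For $X\succeq0$ we have $\det(I+X)\ge1+\operatorname{tr}X$. Thus every block, except possibly the last, at least doubles the determinant in (A.2). There are therefore $\lesssim L$ blocks.

Fix a block $\mathcal I$ starting at $\tau$. Let $P,N,Q$ be the matrices of Section 3.1 for $(\sigma,\tau,\ell)$ and $m=k$. The eigenvalues of $\Gamma_\tau$ on the range of $N$ are at most $\rho$, so $N\preceq2\rho(\rho I+\Gamma_\tau)^{-1}$. Each term of the sum defining the block is at most one, so the sum over $\mathcal I$ is at most two. Therefore

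$$\|N\mu\|_{\mathcal I}\le2\sqrt\rho,\qquad\|Nf\|_{\mathcal I}\le3\sqrt\rho,\qquad\|f-PP^\top\mu\|_{\mathcal I}\le3\sqrt\rho.\tag{A.3}$$

*Step 3. (Control of the impulse responses)*

Let $B_j=WE^\top F^j(I_\ell\otimes W)^\top$ and $\bar\Psi_j=W\Psi_jW^\top$. For $j\le k\ell+1$, these matrices have rank at most $k$ and norm at most $K$. Also $B_1x_t=f_t$. For any data,

$$(I_\ell\otimes W)^\top x_{t+1}=F(I_\ell\otimes W)^\top x_t+EW^\top(y_t-f_t).$$

Since $y_t-f_t=2\varepsilon_t+\mu_t-f_t$, it follows that

$$NB_{j+1}x_t+2N\bar\Psi_j\varepsilon_t=NB_jx_{t+1}-N\bar\Psi_j(\mu_t-f_t).\tag{A.4}$$

Put $\phi_j=\|NB_jx\|_{\mathcal I}$ and $\psi_j=\|N\bar\Psi_j\varepsilon\|_{\mathcal I}$, and fix $1\le j\le k\ell$. Shifting the block by one date adds a single term of norm at most $K\sqrt\ell$. The right side of (A.4) therefore has $\|\cdot\|_{\mathcal I}$-norm at most

$$Y_j=\phi_j+K\sqrt\ell+K\sqrt\rho .$$

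The squared norm of the left side is

$$Z_j^2+4\sum_{t\in\mathcal I}\varepsilon_t^\top\Delta_jz_t,$$

where $Z_j^2=\phi_{j+1}^2+4\psi_j^2$ and $\Delta_j=\sqrt{\ell+1}\,[\,\bar\Psi_j^\top NB_{j+1}\ \ 0\,]$.

The matrix $\Delta_j$ has rank at most $k$, and

$$\|\Delta_j\|_F\lesssim1,\qquad\|\Delta_jz\|_{\mathcal I}\le K\phi_{j+1},\qquad\|\Delta_j^\top\varepsilon\|_{\mathcal I}\le\sqrt{\ell+1}\,K\psi_j .$$

Lemma A.3, applied with $m=0$, gives $Z_j^2\le Y_j^2+c_*L(1+Z_j)$ for some $1\le c_*\lesssim1$. Solving this inequality yields $Z_j\le Y_j+2c_*L$. We have $\max(\phi_{j+1},\psi_j)\le Z_j$, and $\phi_1\le3\sqrt\rho$ by (A.3). Each step adds at most $K\sqrt\ell+K\sqrt\rho+2c_*L$, so induction gives

$$\Big(\sum_{j=1}^{k\ell}\psi_j^2\Big)^{1/2}\lesssim\sqrt\rho+L.\tag{A.5}$$

*Step 4. (From responses to predictors)*

Take spectral decompositions

$$W^\top\Big(\sum_{t\in\mathcal I}\varepsilon_t\varepsilon_t^\top\Big)W=\sum_{i=1}^ke_ie_i^\top,\qquad W^\top NW=\sum_{i'=1}^kw_{i'}w_{i'}^\top,$$

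where $\|e_i\|^2\le|\mathcal J|$ and $\|w_{i'}\|\le1$. With $A_j=WD_jW^\top$, expanding the traces gives

$$\sum_{j=1}^\ell\|NA_j^\top\varepsilon\|_{\mathcal I}^2=\sum_{i,i'}b(e_i,w_{i'})^2,\qquad\sum_{j=1}^{k\ell}\psi_j^2=\sum_{i,i'}h(e_i,w_{i'})^2 .$$

For each pair $(e_i,w_{i'})$ and each $s\in(0,1]$, Definition 1 and homogeneity give $sb-s^2h^2\le\bar\omega$. The choice $s=\min(1,\sqrt{\bar\omega}/h)$ yields $b\le2\sqrt{\bar\omega}\,h+2\bar\omega$. Together with (A.5), this shows

$$\Big(\sum_{j=1}^\ell\|NA_j^\top\varepsilon\|_{\mathcal I}^2\Big)^{1/2}\lesssim\sqrt{\bar\omega}\,(\sqrt\rho+L)+\bar\omega.\tag{A.6}$$

*Step 5. (Conclusion)*

Let $\Delta=\sqrt{\ell+1}\,[\,A_1\ \cdots\ A_\ell\ \ {-PP^\top}]$. It has rank at most $2k$, and

$$\varepsilon_t^\top(f_t-\mu_t)=\varepsilon_t^\top\Delta z_t-\varepsilon_t^\top N\mu_t .$$

We have $\|\Delta\|_F\lesssim1$, and $\|\Delta z\|_{\mathcal I}\le3\sqrt\rho$ by (A.3). Because $NP=0$, the quantity $\|(I-QQ^\top)\Delta^\top\varepsilon\|_{\mathcal I}$ equals $\sqrt{\ell+1}$ times the left side of (A.6).

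Apply Lemma A.3 with $m=k$ to the first term. Apply Lemma A.2 to the second, whose variance parameter is at most $4\rho$ by (A.3). The result is

$$\sum_{t\in\mathcal I}\varepsilon_t^\top(f_t-\mu_t)\lesssim L\sqrt{\bar\omega\rho}+L^2\bar\omega .$$

Sum over the blocks and use (A.1). For some $c'\lesssim1$,

$$\mathrm{Reg}_{\mathcal J}\le c'L^2\sqrt{\bar\omega\rho}+c'L^3\bar\omega-\rho+1\le\tfrac14c'^2L^4\bar\omega+c'L^3\bar\omega+1\lesssim L^4\bar\omega.\qquad\square$$

### A.2 Auxiliary lemmas

Below, $\mathcal I=[\tau,\tau']$ is an interval within one run, and $\|y_t\|\le1$ for $t\le\tau'$. A vector indexed by $\mathcal I$ is padded with zeros to lie in $\mathbb R^T$.

**Lemma A.1.** *Let $\xi_t\in\mathbb R^n$ satisfy $\|\xi_t\|\le1$. For $t\in\mathcal I$, the lift (3.1) has the following properties:*

*(i) $\|\xi_t^{[\lambda]}\|\le1$;*

*(ii) $v^\top\xi_t=\big\langle\big(v;\lambda^{-1/2}(v^\top\xi_s)_{s\in\mathcal I}\big),\ \xi_t^{[\lambda]}\big\rangle$ for every $v\in\mathbb R^n$;*

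*(iii) $\sum_{t\in\mathcal I}\xi_t^{[\lambda]}(\xi_t^{[\lambda]})^\top\preceq6\lambda I$;*

*(iv) $\|\xi^{[1]}\|_{\mathcal I}^2\le2n\log(1+T)$.*

*Proof.* Let $S_t=\sum_{s=\tau}^{t-1}\xi_s\xi_s^\top$. Then $\|\xi_t^{[\lambda]}\|^2=\lambda\xi_t^\top(\lambda I+S_t)^{-1}\xi_t$, which gives (i). The inner product in (ii) equals $v^\top(\lambda I+S_t)g_t=v^\top\xi_t$.

For (iii), let $1_s$ be the $s$-th coordinate vector of $\mathbb R^T$, and put $\bar\xi_s=(\xi_s;-\sqrt\lambda\,1_s)$. Then

$$r_t:=\xi_t^{[\lambda]}-(0;\sqrt\lambda\,1_t)=\bar\xi_t-\sum_{s=\tau}^{t-1}(\xi_s^\top g_t)\,\bar\xi_s .$$

For $\tau\le s<t$ we have $\langle r_t,\bar\xi_s\rangle=\lambda\xi_s^\top g_t-\lambda\xi_s^\top g_t=0$. So the $r_t$ are mutually orthogonal, with $\|r_t\|^2\le\lambda+1$. Bessel's inequality gives, for every $u$,

$$\|u^\top\xi^{[\lambda]}\|_{\mathcal I}\le(\sqrt{\lambda+1}+\sqrt\lambda)\|u\|\le\sqrt{6\lambda}\,\|u\|.$$

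For (iv), note that $1+\|\xi_t^{[1]}\|^2=\det(I+S_{t+1})/\det(I+S_t)$. Use $x\le2\log(1+x)$ on $[0,1]$ and sum over $t$. $\square$

The next lemma is a pathwise counterpart of the matrix Freedman inequality.

**Lemma A.2.** *Let $G_t$ be any statistic in (3.2) that starts at $\tau$, and let*

$$V=\max\Big\{\Big\|\sum_{t\in\mathcal I}G_tG_t^\top\Big\|,\ \Big\|\sum_{t\in\mathcal I}G_t^\top G_t\Big\|\Big\}.$$

*Then $\|\sum_{t\in\mathcal I}G_t\|\le4(\sqrt{LV}+L)$.*

*Proof.* By Lemma A.1(i), every statistic has rank at most one and norm at most one. Thus $\|X_{\alpha,t}\|\le1/2$. We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices, and the bound $e^{x-x^2}\le1+x$ for $|x|\le1/2$. With (3.3) and (3.4), they give

$$\sum_\alpha\big(\operatorname{tr}e^{M_{\alpha,t}}-\operatorname{tr}e^{M_{\alpha,t-1}}\big)\le\varepsilon_t^\top(v_t+H_t\mu_t)=\frac{s_*}2(y_t-\mu_t)^\top\mu_t\le0.$$

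The last inequality holds because $s_*>0$ forces $\|\mu_t\|=1$.

Hence $\sum_\alpha\operatorname{tr}(e^{M_{\alpha,\tau'}}-I)\le0$. Each $M_{\alpha,\tau'}$ has at most $2T$ nonzero eigenvalues, and each eigenvalue contributes at least $-1$ to this sum. Therefore $\lambda_{\max}(M_{\alpha,\tau'})\le\log(1+2T|\mathcal A|)=L$ for every $\alpha$. By the definition of $M_{\alpha,\tau'}$,

$$\Big\|\sum_{t\in\mathcal I}G_t\Big\|\le\eta V+L/\eta$$

for every step size $\eta$ in the grid. If $V\le4L$, take $\eta=1/2$. Otherwise, since $V\le T$, the grid contains a step size between $\frac12\sqrt{L/V}$ and $\sqrt{L/V}$. Either choice gives the claim. $\square$

The last lemma is the main estimate. Its final term involves only the predictor directions outside the range of $Q$.

**Lemma A.3.** *Fix $(\sigma,\tau,\ell,m)$ and put $\bar N=I-QQ^\top$. There is an absolute constant $C$ such that every $p\times p(\ell+1)$ matrix $\Delta$ of rank at most $q$ satisfies*

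$$\Big|\sum_{t\in\mathcal I}\varepsilon_t^\top\Delta z_t\Big|\le CL\sqrt{q(1+m\ell)}\,\big(\|\Delta\|_F+\|\Delta z\|_{\mathcal I}+\|\bar N\Delta^\top\varepsilon\|_{\mathcal I}\big).$$

*Proof.* First let $\Delta=uv^\top$ with $\|u\|=1$. Choose $\lambda\in\Lambda$ with $\lambda\le1+\|u^\top\varepsilon\|_{\mathcal I}^2<2\lambda$. Put $\theta=Q^\top v$ and

$$\chi=\|v\|+\|v^\top z\|_{\mathcal I}+\|u^\top\varepsilon\|_{\mathcal I}\|\bar Nv\|.$$

Define

$$\tilde u=\big(u;\lambda^{-1/2}(u^\top\varepsilon_s)_{s\in\mathcal I}\big),\qquad\tilde v=\big(\bar Nv;\lambda^{-1/2}(v^\top z_s)_{s\in\mathcal I}\big),\qquad\tilde\theta=\big(\theta;(\theta^\top a_s)_{s\in\mathcal I}\big).$$

The choice of $\lambda$ gives $\|\tilde u\|\le\sqrt3$ and $\sqrt\lambda\,\|\tilde v\|\le\chi$. Since $v=\bar Nv+Q\theta$, Lemma A.1(ii) gives

$$u^\top\varepsilon_t=\tilde u^\top\varepsilon_t^{[\lambda]},\qquad v^\top z_t=\tilde v^\top z_t^{[\lambda]}+\theta^\top a_t,\qquad\theta^\top a_t=\tilde\theta^\top a_t^{[1]}.$$

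The middle identity and Lemma A.1(iii) imply $\|\theta^\top a\|_{\mathcal I}\le(1+\sqrt6)\chi$. Hence $\|\tilde\theta\|\le5\chi$. The three identities also give

$$\sum_{t\in\mathcal I}\varepsilon_t^\top\Delta z_t=\tilde u^\top\Big(\sum_{t\in\mathcal I}G_t^{(1)}\Big)\tilde v+u^\top\Big(\sum_{t\in\mathcal I}G_t^{(2)}\Big)\tilde\theta .$$

By Lemma A.1, the variance parameters of these two sums are at most $6\lambda$ and $2m(\ell+1)\log(1+T)$. Lemma A.2 bounds their norms by $CL\sqrt\lambda$ and $CL\sqrt{1+m\ell}$. The whole expression is therefore at most $CL\sqrt{1+m\ell}\,\chi$ in absolute value.

For general $\Delta$, choose an orthonormal basis $u_i$ of its column space that diagonalizes the quadratic form $\sum_{t\in\mathcal I}\varepsilon_t\varepsilon_t^\top$ on that space. Then $\Delta=\sum_iu_iv_i^\top$ with $v_i=\Delta^\top u_i$, and

$$\sum_i\|v_i\|^2=\|\Delta\|_F^2,\qquad\sum_i\|v_i^\top z\|_{\mathcal I}^2=\|\Delta z\|_{\mathcal I}^2,\qquad\sum_i\|u_i^\top\varepsilon\|_{\mathcal I}^2\|\bar Nv_i\|^2=\|\bar N\Delta^\top\varepsilon\|_{\mathcal I}^2 .$$

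Sum the rank-one bounds and apply the Cauchy–Schwarz inequality. $\square$

## Appendix B: Proof of the Lower Bounds

We prove Theorem 2. The data follow the core, driven by shocks in direction $e$, and are augmented by pure noise coordinates. The comparator then tilts its loading in direction $w$ toward the noise. Constants depend only on $\mathcal D$.

*Step 1. (The data)*

Fix unit vectors $e,w\in\mathbb R^k$ and an integer $n$ with $\ell\le n\le\min(T,p-k)$. Fix also $0<\nu\le1/2$ and $0\le s\le s_0:=(4\sum_{j\ge0}\|\Psi_j\|)^{-1}$. Stability gives $s_0>0$. We work in $\mathbb R^k\oplus\mathbb R^n\subset\mathbb R^p$.

Let $\xi_t,\xi_t'$, $t\ge1$, be independent uniform signs. Let $q_t$ run cyclically through the coordinate vectors of $\mathbb R^n$. With all processes zero for $t\le0$, define

$$\hat g_t=\sum_{j=1}^\ell D_jg_{t-j},\qquad g_t=\hat g_t+s\xi_te,\qquad u_t=\nu\xi_t'q_t .$$

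Let $G=I-ww^\top/2$, so that $G^{-1}=I+ww^\top$. The data are $y_t=(G^{-1}g_t;u_t)$. Since $\|g_t\|\le1/4$, we have $\|y_t\|\le1$.

The conditional mean of $y_t$ given the earlier signs is $m_t=(G^{-1}\hat g_t;0)$. No forecaster has smaller expected loss than $m_t$. Hence, for any data-dependent $W$,

$$\mathcal R_{T,p}(\mathcal D)\ge\mathbb E\sum_{t=1}^T\big\{2\langle y_t-m_t,\ f_t-m_t\rangle-\|f_t-m_t\|^2\big\}.\tag{B.1}$$

*Step 2. (The comparator)*

Let

$$V=\sum_{t=1}^T\xi_t\sum_{j=1}^\ell(e^\top D_jw)\,u_{t-j},$$

and let $v$ be a unit vector with $v^\top V=\|V\|$. Take $W=(G;\frac{\sqrt3}2vw^\top)$. Its columns are orthonormal because $G^2=I-\frac34ww^\top$.

Put $\pi_t=\frac{\sqrt3}2v^\top u_t$ and $r_t=\sum_j\pi_{t-j}D_jw$. Then $W^\top y_t=g_t+\pi_tw$, and

$$f_t-m_t=(w^\top\hat g_t)\big({-\tfrac32w};\ \tfrac{\sqrt3}2v\big)+Wr_t .$$

It follows that $\|f_t-m_t\|^2\le6(w^\top\hat g_t)^2+2\|r_t\|^2$ and

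$$\langle y_t-m_t,\ f_t-m_t\rangle=s\xi_te^\top r_t+\pi_t(w^\top r_t+w^\top\hat g_t)-3s\xi_t(w^\top e)(w^\top\hat g_t).\tag{B.2}$$

*Step 3. (Expectations)*

The last term of (B.2) has mean zero. The first term sums to $\frac{\sqrt3}2s\|V\|$.

Any $\ell$ consecutive vectors $u_t$ are orthogonal. Thus, conditionally on $\xi'$, the second moment of $\|V\|$ is at least $\nu^2(T-\ell)b(e,w)^2$. The Khintchine–Kahane inequality states that $\mathbb E\|V\|\ge(\mathbb E\|V\|^2/2)^{1/2}$ for a sum of fixed vectors with independent uniform signs (Latała and Oleszkiewicz, 1994). Since $T\ge2\ell$, it gives $\mathbb E\|V\|\ge\nu\sqrt T\,b(e,w)/2$.

For every unit $v$, we have $\sum_t\pi_t^2\le2\nu^2T/n$ and $\sum_t\|r_t\|^2\le C\sum_t\pi_t^2$. Also

$$\mathbb E\sum_t(w^\top\hat g_t)^2\le s^2T\sum_{j\ge1}(w^\top\Psi_je)^2\le Cs^2T\,h(e,w)^2 .$$

For the last inequality, note that $(w^\top\Psi_je)_{j\ge1}$ obeys the order-$k\ell$ recurrence given by the characteristic polynomial of $F$. By stability, the linear map from the first $k\ell$ terms to the whole sequence is bounded into the square-summable sequences.

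Bound the middle term of (B.2) by $2|xx'|\le x^2+x'^2$, and substitute in (B.1). For some $c_1,C_1>0$,

$$\mathcal R_{T,p}(\mathcal D)\ge c_1s\nu\sqrt T\,b(e,w)-C_1s^2T\,h(e,w)^2-C_1\nu^2T/n.\tag{B.3}$$

*Step 4. (Choice of parameters)*

For (i), write $\omega_T=s'\sqrt T\,b(e,w)-s'^2Th(e,w)^2$ with unit $e,w$ and $s'\in[0,1]$. Take $n=T$, $\nu=1/2$ and $s=c_2s'$, where $c_2=\min\{s_0,c_1/(2C_1)\}$. The right side of (B.3) is then at least $c_1c_2\omega_T/2-C_1$.

For (ii), choose unit $e,w$ with $h(e,w)=0<b(e,w)$. Take $s=s_0$, $n=\min(T,p-k)$ and $\nu=c_3\min(1,n/\sqrt T)$, with $c_3$ small. The right side of (B.3) is at least

$$\nu\sqrt T\,\{c_1s_0b(e,w)-C_1c_3\}\ge c\min(n,\sqrt T).$$

Finally, $p-k\ge p/(k+1)$. $\square$

## Appendix C: Classification of the Rates

### C.1 Proof of Theorem 3

By the Tarski–Seidenberg theorem, $1+\omega_T$ is a semialgebraic function of the real variable $T$. A positive semialgebraic function is asymptotic at infinity to $cT^\gamma$ with $c>0$ and $\gamma$ rational, by its Puiseux expansion (see Bochnak, Coste and Roy, 1998). Since $0\le\omega_T\le C\sqrt T$, we have $\gamma\in[0,1/2]$.

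Write $\Phi(z)=I-\sum_jD_jz^j$, so that $\Phi(z)^{-1}=\sum_{j\ge0}\Psi_jz^j$ near zero.

*Part (a).* By compactness, $\omega_T/\sqrt T=\max(b-\sqrt T\,h^2)$ converges to the maximum of $b$ over the pairs in the unit balls with $h=0$. This proves the equivalence.

Suppose $\mathcal V\not\subset\mathcal U$. Choose $w\perp\mathcal U$ with $D_jw\ne0$ for some $j$, and put $e=D_jw$. The columns of every $\Psi_i$, $i\ge1$, lie in $\mathcal U$. So $h(e,w)=0<b(e,w)$.

Suppose instead $\mathcal U\not\subset\mathcal V$. Choose $e\perp\mathcal V$ with $D_j^\top e\ne0$ for some $j$, and put $w=D_j^\top e$. The rows of every $\Psi_i$, $i\ge1$, lie in $\mathcal V$, and the same conclusion follows.

*Part (b).* Suppose that $D_\ell$ is invertible and $h(e,w)=0$. Then $w^\top\Phi(z)^{-1}e$ is constant and tends to zero at infinity. Hence

$$w^\top\operatorname{adj}\{\Phi(z)\}\,e\equiv0.\tag{C.1}$$

Let $\mathcal Z$ be the set of complex cores for which (C.1) has a solution with nonzero $e,w\in\mathbb C^k$. The equations are homogeneous in $e$ and in $w$. Projection along a projective variety preserves Zariski-closed sets (Harris, 1992, Lecture 3), so $\mathcal Z$ is Zariski closed.

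We exhibit a core outside $\mathcal Z$, adapting the standard argument that Toeplitz matrices form a transitive space (see Azoff, 1986). Let $J$ have ones on its superdiagonal and zeros elsewhere, and put $\Phi_0(z)=3zI-J-z^2J^\top$. The matrix $\Theta=(3I-J-J^\top)^{-1}$ has positive entries, by its Neumann series. Conjugation by $\operatorname{diag}(z,\dots,z^k)$ gives

$$w^\top\Phi_0(z)^{-1}e=\sum_{i,j}w_ie_j\Theta_{ij}\,z^{i-j-1}.$$

Take the largest $i$ with $w_i\ne0$ and the smallest $j$ with $e_j\ne0$. This pair alone contributes the highest power of $z$, so the sum is not identically zero. The polynomial $\Phi(z)=\Phi_0(1)^{-1}\Phi_0(1+z)$ has degree at most two and satisfies $\Phi(0)=I$. It therefore defines a core outside $\mathcal Z$.

Thus almost every real core lies outside $\mathcal Z\cup\{\det D_\ell=0\}$. For such a core, $h$ is positive on pairs of unit vectors. Compactness gives $b\le\kappa h$, and so $\gamma=0$.

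A core of lag rank at most $r_3$ has the form $D_j=\sum_{i=1}^{r_3}c_{ji}G_i$, with scalars $c_{ji}$ and matrices $G_i$. For $r_3\ge2$, this polynomial parametrization reaches the example above, and it also reaches cores with $\det D_\ell\ne0$. The exceptional parameters $(c_{ji},G_i)$ again have measure zero.

*Part (c).* Write $D=D_1$, so that $\Psi_j=D^j$. Suppose that a subspace is invariant under $D$ but not under $D^\top$. Choose $e$ in it and $w$ orthogonal to it with $w^\top D^\top e\ne0$. Then $h(e,w)=0<b(e,w)$, and $\gamma=1/2$.

Now suppose that every $D$-invariant subspace is $D^\top$-invariant. Every invariant subspace then has an invariant complement, so $D$ is diagonalizable over $\mathbb C$. Let $\Pi_i$ be its real spectral projectors, one for each real eigenvalue or conjugate pair. Take $e\ne0$ in the range of $\Pi_i$.

If the eigenvalue is real, the line through $e$ is $D^\top$-invariant, which forces $D^\top e=De$. Otherwise $De$ and $D^2e$ form a basis of an invariant plane containing $e$. Then $D^\top e=c\,De+c'D^2e$, and compactness bounds $c,c'$ uniformly in $e$.

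For general $e$, we therefore have

$$D^\top e=\sum_i(c_iD+c_i'D^2)\,\Pi_ie$$

with bounded coefficients. Each $\Pi_i$ is a polynomial in $D$, so $D\Pi_i$ and $D^2\Pi_i$ are linear combinations of $D,\dots,D^k$. It follows that $b\le\kappa h$, and $\gamma=0$.

*Part (d).* Part (c) supplies the endpoints. For rational $\gamma\in(0,1/2)$, write $\theta=(1-2\gamma)/(1-\gamma)=m/n$ with integers $1\le m<n$. Then $\gamma=(1-\theta)/(2-\theta)$. Implicit constants below may depend on $n$ and on the core constructed.

*Step 1. (A bilinear model)*

For $x=(x_1,x_2)\in\mathbb R^2$ and $u=(u_0,\dots,u_{n-1})\in\mathbb R^n$, set $u_n=0$ and

$$h_0(x,u)^2=\sum_{i=0}^{n-1}(x_1u_{i+1}-x_2u_i)^2,\qquad b_0(x,u)=|x_1u_m| .$$

We claim that $b_0\lesssim h_0^\theta$ when $\|x\|,\|u\|\le1$. By homogeneity and $\theta<1$, it suffices to consider unit vectors.

If $|x_2|\ge1/2$, the triangular system defining $h_0$ has a bounded inverse, so $h_0\gtrsim1$. Otherwise put $s=x_2/x_1$, so that $|s|\le1$. Then $u_i=s^iu_0+O(h_0)$ for $i\le n$. In particular $|s^nu_0|\lesssim h_0$, and

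$$|u_m|\lesssim|s^nu_0|^\theta+h_0\lesssim h_0^\theta .$$

This proves the claim. For $x=(1,s)$ and $u=(1,s,\dots,s^{n-1})$, we have $h_0=|s|^n$ and $b_0=|s|^m$.

*Step 2. (Realization by a stable core)*

Define polynomial matrices $Z(z)$ of size $n\times2$ and $Y(z)$ of size $2\times n$ by

$$u^\top Z(z)x=\sum_{i=0}^{n-1}(x_1u_{i+1}-x_2u_i)z^{i+1},\qquad x^\top Y(z)u=x_1u_mz .$$

Call real polynomial matrices $S$ of size $2\times2$ and $Q$ of size $n\times n$ *admissible* if both equal the identity at zero and are invertible on the closed unit disk. For an admissible pair, put

$$\Phi=\begin{pmatrix}S+YZS&Y\\QZS&Q\end{pmatrix},\qquad\text{so that}\qquad\Phi^{-1}=\begin{pmatrix}S^{-1}&-S^{-1}YQ^{-1}\\-Z&(I+ZY)Q^{-1}\end{pmatrix}.$$

We have $\Phi(0)=I$ and $\det\Phi=\det S\det Q$. So $\Phi$ defines a stable core with $k=n+2$.

Let $\mathcal N$ be the space of real $k\times k$ matrices $X$ with $\langle X,\Phi(z)^{-1}-I\rangle\equiv0$. Choose an admissible pair that minimizes $\dim\mathcal N$. We show that every $X\in\mathcal N$ has blocks $X_{11}=X_{12}=X_{22}=0$.

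By finite dimensionality, membership in $\mathcal N$ is decided by evaluation at finitely many points $z_i\in(-1,1)$. Choose another point $z_*\in(-1,1)\setminus\{0\}$ at which $I+ZY$ is invertible. Choose a real polynomial $\varphi$ that vanishes at zero and at the $z_i$, with $\varphi(z_*)=1$.

For small constant matrices $S_1,Q_1$, the pair $(S+\varphi S_1,\ Q+\varphi Q_1)$ is admissible and has the same values at the $z_i$. Its space is therefore contained in $\mathcal N$, and equals $\mathcal N$ by minimality. Evaluating at $z_*$ shows that, for $X\in\mathcal N$,

$$\langle X_{11},S'\rangle-\langle X_{12},S'Y(z_*)Q'\rangle+\langle X_{22},\{I+Z(z_*)Y(z_*)\}Q'\rangle$$

is constant on an open set of pairs $(S',Q')$. Its bilinear and linear parts must vanish separately. Since $Y(z_*)\ne0$ and $I+Z(z_*)Y(z_*)$ is invertible, the three blocks are zero.

*Step 3. (The exponent)*

The seminorm $X\mapsto(\sum_{j=1}^{k\ell}\langle X,\Psi_j\rangle^2)^{1/2}$ has kernel $\mathcal N$. By Step 2, $\mathcal N$ consists of the matrices supported on the $(2,1)$ block with $\langle X_{21},Z(z)\rangle\equiv0$. On a finite-dimensional space, seminorms with the same kernel are equivalent.

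Apply this to $X=we^\top$. Let $x$ be the first block of $e$, let $u$ be the second block of $w$, and let $\varrho$ be the Frobenius norm of $we^\top$ outside its $(2,1)$ block. The $(1,2)$ block of $\Phi$ is $Y$, so

$$h(e,w)\asymp\varrho+h_0(x,u),\qquad|b(e,w)-b_0(x,u)|\lesssim\varrho .$$

Step 1 now gives $b\lesssim h^\theta$ on the unit balls. Hence

$$\omega_T\le\sup_{h\ge0}\big(C\sqrt T\,h^\theta-Th^2\big)\lesssim T^{(1-\theta)/(2-\theta)}=T^\gamma .$$

For the reverse bound, take unit vectors proportional to $e=((1,s);0)$ and $w=(0;(1,s,\dots,s^{n-1}))$, with $0<s\le1$. Then $\varrho=0$, $h\asymp s^n$ and $b\asymp s^m$. Choosing $s^n=c\,T^{-1/(4-2\theta)}$ with a small constant $c$ gives $\omega_T\gtrsim T^\gamma$. $\square$

### C.2 Proofs of the corollaries

*Proof of Corollary 1.* Theorems 1–3 give everything except the bound $Cp\log T$. For that bound, take a $1/T$-net of $\mathbb O^{p\times k}$ in operator norm, with at most $(3T)^{pk}$ elements. Replacing $W$ by a nearest net point changes the cumulative loss by $O(1)$. All forecasts (2.1) lie in a ball of radius $K\sqrt\ell$, on which the squared loss is exp-concave with a dimension-free constant. Exponential weights then has regret at most a constant times the logarithm of the number of experts (Cesa-Bianchi and Lugosi, 2006, Section 3.3). $\square$

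*Proof of Corollary 2.* Convexity gives $\mathbb E\exp\{\|y_t\|^2/(p\vartheta^2)\}\le2$. By Jensen's inequality,

$$\mathbb E\max_{t\le T}\|y_t\|^2\le p\vartheta^2\log(2T).$$

Take expectations in Theorem 1 with $\mathcal J=[\ell+1,T]$, and apply Theorem 3. The last assertion follows from the orthogonality of $y_t-f_t$ to square-integrable functions of the past. $\square$
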